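# TEACHER GUIDANCE REMOVES THE ERROR FLOOR OF FEDERATED SHARPNESS-AWARE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonconvex guarantees for federated Sharpness-Aware Minimization (SAM) either shrink the perturbation radius ρ with the number of rounds T or stop at an error floor of order L²ρ². The analysis of FedTeas, which steers the perturbation by knowledge distillation (KD), takes ρ = T^{-1/2} and counts the teacher as an extra error. We show that the teacher can remove the floor. Consider smooth nonconvex losses made of a λR-Lipschitz term and an ℓ₂ penalty of weight λ. When the clients' KD losses share a nondegenerate curvature, FedTeas converges at every sufficiently large fixed radius. The rate is O(1/T + σ/√T), where σ² is the per-round sampling variance, and O(log T) local steps suffice. For a quadratic teacher the critical radius is exactly 2R. For strongly convex clients, any radius exceeding the distances from the local minimizers to the global one suffices. If the quadratic teacher also enters the descent step, the floor vanishes at every radius for general smooth losses. In contrast, every method that uses only ordinary local SAM gradients has a floor of L²ρ²/180 on problems that FedTeas solves to arbitrary accuracy.

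## 1 INTRODUCTION

In Federated Learning (FL), clients with different data train one model through local steps and periodic averaging (McMahan et al., 2017). FedSAM (Qu et al., 2022) evaluates each local gradient at a point displaced by a distance ρ, following SAM (Foret et al., 2021). FedTeas (Anonymous, 2027) chooses the displacement from a mixture of the task loss and a KD loss whose teacher is the current global model.

The main theorem of FedTeas gives the O(1/√T) rate of FedSAM. Its proof sets ρ = T^{-1/2}, and the teacher's weight only enlarges the bound. Two questions remain. Can the method converge when the radius stays fixed, as it does in practice? Does the teacher provably help?

We answer both by treating the KD gradient as feedback. It records how far the client has moved from the teacher, so it also records the bias accumulated by earlier perturbations. Under a geometric condition, later perturbations cancel this bias. The client then returns a preconditioned *unperturbed* gradient, although every descent gradient was evaluated at distance ρ. We make three contributions:

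- We prove a convergence bound for the FedTeas update with **no L²ρ² term**, covering partial participation and client-dependent KD losses (Theorem 1).
- We determine radii at which the floor disappears, including an **exact threshold** for regularized nonconvex losses (Theorems 2 and 3). A coupled variant is floor-free at **every** radius (Theorem 4).
- We prove a **separation**: no step sizes, momentum or control variates remove the floor of ordinary local SAM on the same problems (Theorem 5).

## 2 RELATED WORK

A server and N clients minimize

$$f(w)=\frac1N\sum_{i=1}^Nf_i(w),\qquad f_i(w)=\mathbb E_\xi[f_i(w;\xi)],$$

where ξ is a mini-batch. Write $f^*=\inf f$ and fix $\Delta>0$ with $f(w^0)-f^*\le\Delta$. FedSAM descends along $\nabla f_i(w+\rho\nabla f_i(w)/\|\nabla f_i(w)\|)$, which differs from $\nabla f_i(w)$ by at most Lρ for an L-smooth loss.

Analyses built on this estimate need ρ → 0. FedSAM, FedSMOO (Sun et al., 2023), FedNSAM (Liu et al., 2026) and FedTeas all obtain their rates with a radius of order T^{-1/2}. FedFFT (Yuan et al., 2026) allows a fixed radius and proves approximate stationarity. For a single objective, Si & Yun (2023) show that deterministic fixed-radius SAM converges on strongly convex losses, while a floor of order ρ² is unavoidable on nonconvex ones. Adly & Le (2026) also study such floors. We know of no earlier floor-free guarantee for normalized, fixed-radius federated SAM on heterogeneous nonconvex losses.

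Several of our tools are classical. Rejecting a disturbance by normalized feedback is the principle of sliding-mode control (Utkin, 1977), and geometric steps for normalized descent appear in Goffin (1977). The server dynamics we obtain are those of natural gradient descent (Amari, 1998), analyzed as in Ghadimi & Lan (2013). Our confinement proof is a drift argument in the style of Hajek (1982), and the potential for Theorem 3 comes from dual averaging (Nesterov, 2009). The coupled variant is FedProx (Li et al., 2020) with server extrapolation (Li et al., 2024) and SAM as its local solver. Our main new observation is that FedTeas solves such a proximal problem even though its descent step never uses the KD gradient.

## 3 FEDTEAS AT A FIXED RADIUS

Let $D_i(v;w)$ be the KD loss of student v and teacher w on client i, with gradients taken in v. In FedTeas it is the KL divergence between their predictions. We also consider the **quadratic teacher** $D_i(v;w)=\frac12\|v-w\|^2$, which is this divergence for a linear Gaussian model with whitened inputs.

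The perturbation objective is $\alpha_1f_i+\alpha_2D_i$. After normalization only the ratio $\alpha=\alpha_1/\alpha_2>0$ matters. In round t the server samples a uniform set $\mathcal S$ of K clients. Each sets $w_{i,0}=w^t$ and, for $j=0,\dots,E-1$, computes

$$
\begin{aligned}
v_{i,j}&=\alpha g_{i,j}+\nabla D_i(w_{i,j};w^t),& e_{i,j}&=v_{i,j}/\|v_{i,j}\|,\\
\tilde g_{i,j}&=\nabla f_i(w_{i,j}+\rho e_{i,j};\xi_{i,j}),& w_{i,j+1}&=w_{i,j}-\eta_j\tilde g_{i,j}.
\end{aligned}\tag{1}
$$

If $v_{i,j}=0$, then $e_{i,j}$ is any unit vector. The server sets

$$w^{t+1}=w^t+\frac{\eta_g}{K}\sum_{i\in\mathcal S}(w_{i,E}-w^t).\tag{2}$$

We allow three ways to form the task gradient $g_{i,j}$. Below, $\sigma_0^2$ bounds the variance of one mini-batch gradient.

- **Exact:** $g_{i,j}=\nabla f_i(w_{i,j})$.
- **Per-round sampling:** the client draws B mini-batches once per round and averages their gradients at $w^t$. It reuses this vector or, if mini-batch losses are L-smooth, re-evaluates it at $w_{i,j}$.
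- **Per-step sampling:** the client draws a fresh mini-batch at each step.

**Remark 1.** *Equations (1)–(2) are the FedTeas update rules. We take α to zero with T and keep every perturbation at norm exactly ρ.*

## 4 THEORETICAL ANALYSIS

### 4.1 CONVERGENCE ANALYSIS

Fix a region $\mathcal W\ni w^0$ and a margin $r>0$.

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is L-Lipschitz.*

**Assumption 2** (Heterogeneity). *$\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$ for all i and w.*

**Assumption 3** (Sampling). *Given the past and $\mathcal S$, there are independent vectors $\bar g_i$ with mean $\nabla f_i(w^t)$ and variance at most $\sigma_l^2$. There are also variables $\zeta_i\ge0$ with $\mathbb E\zeta_i^2\le\zeta^2$ such that*

$$\|g_{i,j}-\bar g_i\|\le L\|w_{i,j}-w^t\|+\zeta_i\quad\text{for all }j.$$

*If $w^t\in\mathcal W$, then $\|\bar g_i\|\le G$.*

Exact gradients give $\sigma_l=\zeta=0$. Per-round sampling gives $\sigma_l^2=\sigma_0^2/B$ and $\zeta=0$. For per-step sampling, take $\bar g_i=\nabla f_i(w^t)$ and let $\zeta_i$ be the largest of the E noise norms, so that $\zeta^2=E\sigma_0^2$. We use the ordinary variance because the normalized variance assumed for FedTeas is always at most 4 and does not control the size of the noise.

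**Assumption 4** (Nondegenerate teacher). *For $w\in\mathcal W$ there are symmetric matrices $I\preceq F_i(w)\preceq\kappa I$ with*

$$\|\nabla D_i(w+u;w)-F_i(w)u\|\le L_D\|u\|^2\quad\text{for }\|u\|\le r.$$

*With $P_i=F_i^{-1}$ and $P=\frac1N\sum_iP_i$, we have $\frac1N\sum_i\|P_i-P\|_{\rm op}\le\delta$ on $\mathcal W$.*

For the KL teacher, $F_i$ is the Fisher matrix. By Taylor's theorem, the assumption holds on a compact region for any $C^3$ model with finite data and nonsingular Fisher matrices. The normalization $F_i\succeq I$ is absorbed into $\alpha_2$. An example is a binary classifier with logit $\phi(\langle w,x\rangle)$, where $\phi'>0$ and the inputs span the space. Its loss is generally nonconvex.

The KD loss does not involve labels. Hence δ = 0 whenever clients distill on the same input distribution, however their labels differ. The quadratic teacher has κ = 1 and $\delta=L_D=0$.

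**Assumption 5** (Enclosure). *There are $c,M>0$ such that, for $w\in\mathcal W$, $\|u\|\le r$, unit vectors e and all i, ξ,*

$$\langle\nabla f_i(w+u+\rho e;\xi),e\rangle\ge c,\qquad\|\nabla f_i(w+u+\rho e;\xi)\|\le M.$$

This says that the loss slopes outward on the perturbation sphere. It places no restriction on the landscape well inside the sphere, and Theorem 2 verifies it for regularized nonconvex losses.

Set $A=M/c$ and $q=4\kappa A^2/(1+4\kappa A^2)$. We use either of two local schedules, each with a residual $\varepsilon_E$:

$$
\begin{aligned}
\text{constant:}&\quad\eta_j=\frac{2\alpha G}{cE},&&\varepsilon_E=\frac{4\kappa A^2}{E};\\
\text{geometric:}&\quad\eta_j=\frac{2\alpha G}{c}(1-q)q^j,&&\varepsilon_E=q^E.
\end{aligned}\tag{3}
$$

The server uses $\eta_g=\gamma/\alpha$, where

$$\gamma=\min\Big\{\frac1{9L},\sqrt{\frac{\Delta}{3L\sigma^2T}}\Big\},\qquad\sigma^2=\frac{\sigma_l^2+\mathbf 1_{K<N}\,\sigma_g^2}{K}.\tag{4}$$

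**Theorem 1.** *Let Assumptions 1–5 hold and $\alpha\le r/(2AG)$. Let θ be the first t with $w^t\notin\mathcal W$. Then FedTeas satisfies*

$$\frac1T\,\mathbb E\sum_{t<T\wedge\theta}\|\nabla f(w^t)\|^2\le\frac{36\kappa L\Delta}{T}+14\kappa\sigma\sqrt{\frac{L\Delta}{T}}+8\kappa^2(\delta\sigma_g+4A\zeta+\beta)^2,$$

*where $\beta=G\varepsilon_E+8A^2G(L+2AGL_D)\alpha$.*

*Proof.* See Appendix A.3. □

**Corollary 1** (Rate at a fixed radius). *Suppose also that $\delta\sigma_g=\zeta=0$. Taking $\alpha=\Theta(T^{-1/2})$, with $E=O(\log T)$ geometric steps or $E=O(\sqrt T)$ constant steps, we can ensure $\kappa\beta^2\le L\Delta/T$. The bound becomes*

$$\frac{44\kappa L\Delta}{T}+14\kappa\sigma\sqrt{\frac{L\Delta}{T}}.$$

**What the teacher changes.** The original proof also bounds squared gradient norms, but at a fixed radius it leaves terms proportional to ρ². Here the radius enters only through A, which in Corollary 1 affects the tuning and not the rate. With full participation, the rate is $O(1/T)$ for exact gradients and $O(1/T+\sigma_0/\sqrt{NBT})$ for per-round sampling. Up to κ, this is the rate of unperturbed mini-batch SGD, including its linear speedup. The remaining theorems need no stopping time.

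### 4.2 RADIUS THRESHOLDS

Consider the regularized losses

$$f_i(w;\xi)=\ell_i(w;\xi)+\frac\lambda2\|w\|^2,\qquad\|\nabla\ell_i(w;\xi)\|\le\lambda R,\tag{5}$$

with $\lambda,R>0$ and $\ell_i$ possibly nonconvex. The penalty is part of the loss, so it is differentiated at the perturbed point. Assumption 2 holds with some $\sigma_g\le2\lambda R$.

**Theorem 2** (Nonconvex losses). *Assume (5) and Assumption 1, with exact gradients or per-round sampling. Let $R_0=\max\{R,\|w^0\|\}$. The problem, ρ and σ are fixed as T grows.*

*(a) Suppose Assumption 4 holds with δ = 0 on the ball $\|w\|\le5R_0$. If $\rho>3R+R_0$, then with the tuning of Corollary 1 and all sufficiently large T,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{45\kappa L\Delta}{T}+14\kappa\sigma\sqrt{\frac{L\Delta}{T}}.$$

*(b) For the quadratic teacher, every $\rho>2R$ and every $w^0$, FedTeas can be tuned with $E=O(\log T)$ so that this average is $O(1/T+\sigma/\sqrt T)$.*

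*(c) For every $0<\rho<2R$, there is a λ-smooth instance with identical clients, exact gradients and $\|w^0\|\le R$ on which*

$$\|\nabla f(w^t)\|=\tfrac\lambda2\min\{\rho,\,2R-\rho\}\quad\text{for all }t.$$

*This holds for all α, E and step sizes, and for every teacher with $\nabla D_i(w;w)=0$.*

*Proof.* See Appendix B.1. □

Thus the critical radius is exactly 2R for the quadratic teacher. For the teachers in (a), started in the ball of radius R, it lies between 2R and 4R. Part (c) also shows that smoothness and bounded heterogeneity alone cannot give convergence at a fixed radius.

For strongly convex clients, the radius only has to cover their disagreement, which can be arbitrarily small.

**Theorem 3** (Strongly convex losses). *Let each $f_i$ be L-smooth and μ-strongly convex with minimizer $w_i^*$, and let $w^*$ minimize f. Use exact gradients throughout (1), K = N and the quadratic teacher. Suppose*

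$$\rho>\rho^*:=\max_i\|w_i^*-w^*\|.$$

*For every $w^0$ there are constants $S,\gamma,C>0$, independent of α, E and T, with the following property. If $\eta_j=\alpha S/E$, $\eta_g=\gamma/\alpha$ and $\alpha+1/E$ is small enough, then*

$$\|w^T-w^*\|^2\le(1-\gamma\mu)^T\|w^0-w^*\|^2+C\sqrt{\alpha+1/E}.$$

*Proof.* See Appendix B.2. □

Under Assumption 2 we have $\rho^*\le\sigma_g/\mu$. Any fixed radius above $\sigma_g/\mu$ therefore reaches accuracy ε in $O(\log(1/\varepsilon))$ rounds.

### 4.3 EVERY RADIUS WITH A COUPLED UPDATE

The obstruction in Theorem 2(c) disappears if the teacher also enters the descent step. In **coupled FedTeas**, each client independently draws one mini-batch per round and runs SAM on

$$\Phi_i(v)=\alpha f_i(v;\xi_i)+\tfrac12\|v-w^t\|^2.$$

That is, (1) is used with $v_{i,j}=\nabla\Phi_i(w_{i,j})$ and $\tilde g_{i,j}=\nabla\Phi_i(w_{i,j}+\rho e_{i,j})$.

**Theorem 4.** *Let Assumptions 1–2 hold. Let mini-batch losses be L-smooth, with unbiased gradients of variance at most $\sigma_l^2$. Take $\alpha\le1/(30L)$, $\eta_0=1$, $\eta_j=\frac34(\frac45)^j$ for $j\ge1$, and the server step (4). For every ρ > 0, coupled FedTeas satisfies*

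$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{72L\Delta}{T}+28\sigma\sqrt{\frac{L\Delta}{T}}+800\alpha^2L^2(\sigma_g^2+\sigma_l^2)+\frac{162\rho^2}{\alpha^2}\Big(\frac45\Big)^{2E}.$$

*Proof.* See Appendix C.1. □

Taking $\alpha=\Theta(T^{-1/2})$ and a suitable $E=O(\log T)$ makes the last two terms O(1/T). No regularizer, gradient bound or enclosure condition is needed.

## 5 COMPARISON WITH TEACHER-FREE BASELINES

**Baselines.** In one dimension, a *local SAM query* to client i at w returns $e=\operatorname{sign}f_i'(w)$ and $f_i'(w+\rho e)$. If $f_i'(w)=0$, the algorithm may choose any $e\in\{-1,0,1\}$. FedSAM and MoFedSAM (Qu et al., 2022) access the losses only through such queries, as does FedGAMMA (Dai et al., 2024). So does the decoupled form of FedTeas when $\alpha_2<\alpha_1$, because it normalizes the two gradients before mixing them.

**Theorem 5.** *For every L, ρ > 0, there are two L-smooth one-dimensional problems with two clients that satisfy the hypotheses of Theorems 2(b) and 3. Every randomized algorithm that accesses the losses only through local SAM queries has, on one of them,*

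$$\mathbb E|f'(\hat w)|^2\ge\frac{L^2\rho^2}{180}.$$

*Here $\hat w$ is its output after any number of queries.*

*Proof.* See Appendix C.2. □

**Source of the gap.** On these problems, normalization discards the only information that locates the optimum: the magnitudes of the nearby gradients. The teacher recovers it by comparing the task gradient with the client's displacement before normalizing.

## 6 CONCLUSION AND LIMITATIONS

A sufficiently weighted teacher removes the fixed-radius floor of federated SAM, with an exact radius threshold for the quadratic teacher on regularized nonconvex losses.

The results for the original update need hypotheses beyond smoothness and heterogeneity, and Theorem 2(c) shows that some such hypothesis is necessary. Assumption 4 excludes singular Fisher matrices, and we use exact KD gradients. Unequal Fisher matrices and per-step sampling leave the residuals $\delta\sigma_g$ and ζ in Theorem 1, the second of which vanishes as the batch grows. Our teacher weight is much larger than the FedTeas default. We report no experiments and make no claim about flatness or generalization.

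## A CONVERGENCE ANALYSIS FOR FEDTEAS

### A.1 UPDATE RULES

Fix a round and a client, and drop their indices. Write $w=w^t$, $F=F_i(w)$ and $\|x\|_F^2=\langle x,Fx\rangle$. Define

$$u_j=w_{i,j}-w,\qquad x_j=u_j+\alpha F^{-1}\bar g,$$

so that $x_{j+1}=x_j-\eta_j\tilde g_j$. If $v=\|v\|e$ with e a unit vector, then for every y,

$$\big\|\,\|y\|e-y\,\big\|\le\big|\|y\|-\|v\|\big|+\|v-y\|\le2\|v-y\|.\tag{6}$$

### A.2 PRELIMINARY LEMMAS

**Lemma A.1** (The client recovers the unperturbed gradient). *Under the hypotheses of Theorem 1, if $w\in\mathcal W$, then on every sample path*

$$\|u_E/\alpha+F^{-1}\bar g\|\le\beta+4A\zeta_i.$$

*Proof.* Both schedules have $\sum_j\eta_j\le2\alpha G/c$. By induction and Assumption 5, $\|\tilde g_j\|\le M$ and $\|u_j\|\le2AG\alpha\le r$. Assumptions 3 and 4 then give

$$\|v_j-Fx_j\|\le\nu:=\alpha\big[\zeta_i+2AG(L+2AGL_D)\alpha\big].\tag{7}$$

Let $V_j=\|x_j\|_F$. Since $F\succeq I$, we have $V_0\le\alpha G$ and $\|Fx_j\|\ge V_j$. By (6), (7) and Assumption 5,

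$$\langle Fx_j,\tilde g_j\rangle\ge\|Fx_j\|\langle e_j,\tilde g_j\rangle-2\nu M\ge cV_j-2\nu M.$$

Expanding the square gives

$$V_{j+1}^2\le V_j^2-2\eta_jcV_j+\eta_j(4\nu M+\kappa M^2\eta_j).$$

If $V_j\ge4A\nu+\kappa AM\eta_j$, the right side is at most $V_j^2-\eta_jcV_j\le(V_j-\eta_jc/2)^2$. Otherwise we use $V_{j+1}\le V_j+\sqrt\kappa M\eta_j$. Since $A,\kappa\ge1$, in both cases

$$V_{j+1}\le\max\{V_j-\eta_jc/2,\ 4A\nu+2\kappa AM\eta_j\}.\tag{8}$$

For constant steps, induction gives

$$V_j\le\max\{\alpha G(1-j/E),\ 4A\nu+\alpha G\varepsilon_E\}.$$

For geometric steps, $\eta_jc/2=\alpha G(q^j-q^{j+1})$ and $2\kappa AM\eta_j=\alpha Gq^{j+1}$. Induction then gives $V_j\le4A\nu+\alpha Gq^j$.

In either case,

$$\|x_E\|\le V_E\le4A\nu+\alpha G\varepsilon_E=\alpha(\beta+4A\zeta_i).\qquad\square$$

**Lemma A.2** (Descent). *Let Assumptions 1–2 hold. Let the $\bar g_i$ be independent with the means and variances of Assumption 3, and let the $P_i$ be as in Assumption 4. Suppose $\gamma\le1/(9L)$ and*

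$$w^+=w-\gamma\Big(\frac1K\sum_{i\in\mathcal S}P_i\bar g_i+z\Big),\qquad\mathbb E\|z\|^2\le b^2.$$

*With all expectations conditional on the past,*

$$\mathbb Ef(w^+)\le f(w)-\frac{\gamma}{4\kappa}\|\nabla f(w)\|^2+3L\gamma^2\sigma^2+2\gamma\kappa(\delta\sigma_g+b)^2.\tag{9}$$

*Proof.* All gradients are taken at w. Put $Q=\langle\nabla f,P\nabla f\rangle\ge\|\nabla f\|^2/\kappa$ and $\bar b=\delta\sigma_g+b$. We have

$$\frac1N\sum_iP_i\nabla f_i=P\nabla f+\frac1N\sum_i(P_i-P)(\nabla f_i-\nabla f),$$

and the last term has norm at most $\delta\sigma_g$. The update direction is therefore $P\nabla f+\chi+z'$, where $\mathbb E\|z'\|^2\le\bar b^2$ and

$$\chi=\frac1K\sum_{i\in\mathcal S}P_i\bar g_i-\frac1N\sum_iP_i\nabla f_i$$

has mean zero. Because $P_i^2\preceq P_i\preceq I$,

$$\mathbb E\|\chi\|^2\le\frac{\sigma_l^2}{K}+\frac{\mathbf 1_{K<N}}{KN}\sum_i\|P_i\nabla f_i\|^2\le2\sigma^2+2Q.$$

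Also $\|P\nabla f\|^2\le Q$. Smoothness now gives

$$\mathbb Ef(w^+)\le f(w)-\gamma Q+\gamma\sqrt{\kappa Q}\,\bar b+\tfrac32L\gamma^2(3Q+2\sigma^2+\bar b^2).$$

Apply $\sqrt{\kappa Q}\,\bar b\le Q/4+\kappa\bar b^2$ and $L\gamma\le1/9$ to obtain (9). □

### A.3 PROOF OF THEOREM 1

On the event $t<\theta$, Lemma A.1 and $\eta_g=\gamma/\alpha$ put (2) in the form of Lemma A.2, with $b=\beta+4A\zeta$. This event is determined before round t. Multiply (9) by its indicator, take expectations and sum. Since $f(w^{T\wedge\theta})\ge f^*$,

$$\frac1T\,\mathbb E\sum_{t<T\wedge\theta}\|\nabla f(w^t)\|^2\le\frac{4\kappa\Delta}{\gamma T}+12\kappa L\gamma\sigma^2+8\kappa^2(\delta\sigma_g+b)^2.$$

By (4), the first two terms total at most $36\kappa L\Delta/T+8\sqrt3\,\kappa\sigma\sqrt{L\Delta/T}$. Finally, $8\sqrt3<14$. □

## B RADIUS THRESHOLDS

### B.1 PROOF OF THEOREM 2

By (5), for every unit vector e,

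$$\langle\nabla f_i(w+u+\rho e;\xi),e\rangle\ge\lambda(\rho-\|w+u\|-R).\tag{10}$$

**Part (a).** Set

$$a=\min\{R,(\rho-3R-R_0)/4\},\qquad R_1=R_0+a,\qquad\mathcal W=\{\|w\|\le R_1+2R+a\}.$$

This ball has radius at most $5R_0$. Decrease r if necessary so that $r\le a$. By (10), Assumption 5 holds with $c=\lambda(\rho-R_0-3R-3a)>0$ and $M=2\lambda\rho$. Take $G=\lambda(5R_0+R)$. Corollary 1 applies, so it remains to control exits from $\mathcal W$.

Let $\bar f=\max_{\|w\|\le R_1}f(w)$ and $h=\lambda a^2/2$. The function $f-\frac\lambda2\|\cdot\|^2$ is λR-Lipschitz. Hence every $w\notin\mathcal W$ satisfies

$$f(w)-\bar f\ge\tfrac\lambda2(\|w\|+R_1)(\|w\|-R_1-2R)\ge h.$$

If $f(w)>\bar f$, then $\|w\|>R_1$ and so $\|\nabla f(w)\|\ge\lambda a$. Both β and $\gamma\sigma^2$ tend to zero with T. For large T, (9) therefore gives

$$\mathbb E[f(w^{t+1})-f(w^t)\mid\text{past}]\le-c_1\gamma\quad\text{if }w^t\in\mathcal W,\ f(w^t)>\bar f,\tag{11}$$

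where $c_1=\lambda^2a^2/(8\kappa)$.

*Case σ = 0.* Since δ = 0, all $P_i$ are equal and χ = 0. Then (9) and (11) hold on every sample path. By induction, $f(w^t)\le\bar f+2\gamma\kappa\beta^2<\bar f+h$, so no exit occurs.

*Case σ > 0.* Now $\gamma=\Theta(T^{-1/2})$. For $t<\theta$ we have $\|w^{t+1}-w^t\|\le2AG\gamma$. Hence $|f(w^{t+1})-f(w^t)|\le C_1\gamma$ with $C_1$ independent of T. Take T large enough that $C_1\gamma\le h/2$.

Suppose the first exit occurs at time t. Let $s<t$ be the last time with $f(w^s)\le\bar f$. During the $n=t-s-1\ge1$ rounds starting at $s+1$, f rises by at least h/2, while (11) applies in each round. The centered increments of f, stopped at θ, are martingale differences bounded by $2C_1\gamma$. Their sum over these rounds is at least $h/2+nc_1\gamma$.

For fixed s and t, the Azuma–Hoeffding inequality bounds the probability of such a sum by

$$\exp\Big(-\frac{(h/2+nc_1\gamma)^2}{8nC_1^2\gamma^2}\Big)\le\exp\Big(-\frac{c_1h}{4C_1^2\gamma}\Big).$$

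A union bound gives $\mathbb P(\theta<T)\le T^2e^{-\Omega(\sqrt T)}$.

The iterates stay bounded even after an exit. By (5), each local step has the form

$$w_{i,j+1}=(1-\lambda\eta_j)w_{i,j}+\lambda\eta_jy_{i,j},\qquad\|y_{i,j}\|\le\rho+R,$$

and $\lambda\eta_j\le1$ for large T. Thus $w^{t+1}=(1-\pi)w^t+\pi y$ with $\|y\|\le\rho+R$, where

$$\pi=\eta_g\Big(1-\prod_j(1-\lambda\eta_j)\Big)\le\frac{2\lambda\gamma G}{c}\le1$$

for large T. It follows that $\|w^t\|\le\rho+R$ for all t. Rounds after an exit contribute o(1/T) to the expected average, which proves (a).

**Part (b).** Set $a=r=(\rho-2R)/4$, $\mathcal W=\{\|w\|\le R+2a\}$ and $R_2=\max\{\|w^0\|,R+2a\}$. Take

$$c=\lambda a,\qquad G=\lambda(R_2+R),\qquad M=\lambda(R_2+a+\rho+R).$$

Assumption 5 holds by (10). Choose $\alpha\le r/(2AG)$ and $E=O(\log T)$ geometric steps so that $\beta\le\min\{\lambda a,\sqrt{L\Delta/T}\}$. Let γ be the smaller of (4) and $\lambda a^2/(2A^2G^2)$. In particular, $\gamma\lambda\le1$.

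The region $\mathcal W$ is invariant. Indeed, for $w^t\in\mathcal W$, Lemma A.1 gives

$$\|w^{t+1}\|\le(1-\gamma\lambda)\|w^t\|+\gamma(\lambda R+\beta)\le R+2a.$$

Now suppose $R+2a<\|w\|\le R_2$. The bounds $\|\tilde g_j\|\le M$, $\|u_j\|\le2AG\alpha\le a$ and (7) still hold. Put $\hat w=w/\|w\|$ and $s_j=\langle x_j,\hat w\rangle$, so that $s_0\le\alpha G$.

- If $s_j>\nu$, then $\langle e_j,\hat w\rangle>0$ by (7). Hence $\langle\tilde g_j,\hat w\rangle\ge\lambda(\|w\|-a-R)\ge c$ and $s_{j+1}\le s_j-\eta_jc$.
- Otherwise $s_{j+1}\le\nu+M\eta_j$.

So $s_j$ obeys (8), and the same induction gives $s_E\le\alpha\beta$.

Write the server update as $w^+=w-\gamma d$. Then $\langle d,\hat w\rangle\ge\lambda(\|w\|-R)-\beta\ge\lambda a$ and $\|d\|\le2AG$. Therefore

$$\|w^+\|^2\le\|w\|^2-4\gamma\lambda a^2+4A^2G^2\gamma^2\le\|w\|^2-2\gamma\lambda a^2.$$

The iterates enter $\mathcal W$ within $R_2^2/(2\gamma\lambda a^2)$ rounds, in each of which $\|\nabla f\|\le G$. Sum (9) from the entry time, with $\max_{\mathcal W}f-f^*$ in place of Δ. The average over all T rounds is

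$$O\big(1/(\gamma T)+\gamma\sigma^2+\beta^2\big)=O(1/T+\sigma/\sqrt T).$$

**Part (c).** We use a spurious fixed point, the mechanism behind the nonconvex floor of Si & Yun (2023). Work in one dimension and let $h=\frac12\min\{\rho,2R-\rho\}$. Define $\ell'$ to equal $\lambda(h+\rho/2)$ on $(-\infty,-\rho/2]$, to equal $-\lambda\rho/2$ on $[\rho/2,\infty)$, and to be affine in between.

Then $|\ell'|\le\lambda R$, and $f=\ell+\frac\lambda2w^2$ is λ-smooth with

$$f'(-\rho/2)=\lambda h>0,\qquad f'(\rho/2)=0.$$

Start at $w^0=-\rho/2$. The KD gradient is zero, so $e=1$ and the descent gradient is $f'(\rho/2)=0$. No iterate ever moves. □

### B.2 PROOF OF THEOREM 3

Set

$$m=\frac{\rho-\rho^*}{2},\quad H=\|w^0-w^*\|+\rho,\quad M=4LH,\quad S=\frac{8HM}{\mu m^2},\quad\epsilon=\sqrt{\alpha+1/E}.$$

Write $\eta=\alpha S/E$. Constants in $O(\cdot)$ depend only on L, μ, m and H.

Fix a round with $\|w-w^*\|\le H$ and a client i. Here $x_j=u_j+\alpha\nabla f_i(w)$. For small α, induction gives $\|\tilde g_j\|\le M$ and $\|u_j\|\le\alpha SM\le H$. Hence

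$$\|x_0\|\le\alpha M,\qquad\|x_j\|\le\alpha M(1+S),\qquad\|v_j-x_j\|=O(\alpha^2).$$

**Local phase.** Let $\mathcal C=\{f_i\le f_i(w_i^*)+\mu m^2/2\}$. By strong convexity, $\mathcal C$ lies within distance m of $w_i^*$. For $o\in\mathcal C$, define the 4H-Lipschitz function

$$Z_o(x)=\rho\|x\|+\langle x,w-o\rangle.$$

Suppose $\|x_j\|>\alpha\epsilon$, and let $z_j=w+\rho x_j/\|x_j\|$. By (6) and smoothness,

$$\|\tilde g_j-\nabla f_i(z_j)\|=O(\alpha+\alpha/\epsilon)=O(\epsilon).$$

Moreover, $\eta/\|x_j\|\le S\epsilon$ and

$$\|x_{j+1}\|\le\|x_j\|-\eta\frac{\langle x_j,\tilde g_j\rangle}{\|x_j\|}+\frac{\eta^2M^2}{2\|x_j\|}.$$

Convexity gives $\langle\nabla f_i(z_j),z_j-o\rangle\ge f_i(z_j)-f_i(o)$. Combining these facts,

$$Z_o(x_{j+1})\le Z_o(x_j)-\eta\big(f_i(z_j)-f_i(o)\big)+O(\eta\epsilon).\tag{12}$$

Call an index $j\le E$ *good* if $\|x_j\|\le\alpha\epsilon$ or $z_j\in\mathcal C$. We claim that $Z_o(x_E)\le O(\alpha\epsilon)$ for some $o\in\mathcal C$.

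- If no index is good, take $o=w_i^*$. The decreases in (12) total at least $\alpha S\mu m^2/2=4HM\alpha\ge Z_o(x_0)$, which gives the claim.
- Otherwise let k be the last good index. If $\|x_k\|\le\alpha\epsilon$, take $o=w_i^*$, so that $Z_o(x_k)\le4H\alpha\epsilon$. If not, take $o=z_k$, so that $Z_o(x_k)=0$. The next step, if any, increases $Z_o$ by at most $4HM\eta$. At every later step $f_i(z_j)>f_i(o)$, so (12) gives the claim.

Since $\|o-w^*\|\le\rho^*+m=\rho-m$, the claim implies that, for some constant $C_0$,

$$\langle x_E,w-w^*\rangle+m\|x_E\|\le C_0\alpha\epsilon.\tag{13}$$

**Server phase.** The update is $w^+=w-\gamma d$, where $d=\nabla f(w)-\frac1{\alpha N}\sum_ix_{i,E}$. Let

$$X=\frac1{\alpha N}\sum_i\|x_{i,E}\|\le M(1+S),\qquad J=\langle\nabla f(w),w-w^*\rangle.$$

Strong convexity and cocoercivity give $J\ge\mu\|w-w^*\|^2$ and $\|\nabla f(w)\|^2\le LJ$. By (13),

$$\|w^+-w^*\|^2\le\|w-w^*\|^2-2\gamma(J+mX-C_0\epsilon)+2\gamma^2(LJ+X^2).$$

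Take $\gamma=\min\{1/(2L),\,m/(M(1+S))\}$. The right side is then at most

$$(1-\gamma\mu)\|w-w^*\|^2+2\gamma C_0\epsilon.$$

If $2C_0\epsilon\le\mu H^2$, the condition $\|w-w^*\|\le H$ persists. Iterating proves the theorem with $C=2C_0/\mu$. □

## C THE COUPLED UPDATE AND THE TEACHER-FREE FLOOR

### C.1 PROOF OF THEOREM 4

Let $\iota=\alpha L\le1/30$, $\bar g=\nabla f_i(w;\xi_i)$ and $a_j=\|\nabla\Phi_i(w_{i,j})\|$, so that $a_0=\alpha\|\bar g\|$. The map $v\mapsto\nabla\Phi_i(v)-v$ is ι-Lipschitz. Applied to the perturbation, this gives $\|\tilde g_j-(a_j+\rho)e_j\|\le\iota\rho$. Applied to the descent step, it then gives

$$a_{j+1}\le|a_j-\eta_j(a_j+\rho)|+3\iota\eta_j(a_j+\rho).$$

Since $\eta_0=1$, we have $a_1\le3\iota a_0+\frac32\rho$. For $j\ge1$ we have $\eta_j\le2/3$ and $3\iota\le1/2$. Considering both signs inside the absolute value,

$$a_{j+1}\le\max\{a_j-\tfrac12\eta_j\rho,\ \tfrac32\eta_j\rho\}.$$

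By induction, $a_j\le3\iota a_0+\frac32\rho(\frac45)^{j-1}$ for $j\ge1$.

The vector $x_E=u_E+\alpha\bar g$ satisfies $\|x_E\|\le a_E+\iota\|u_E\|\le a_E+\iota(\|x_E\|+a_0)$. Hence

$$\|u_E/\alpha+\bar g\|\le5\iota\|\bar g\|+\frac{9\rho}{4\alpha}\Big(\frac45\Big)^E.$$

The expected client average of $\|\bar g_i\|^2$ is at most $\|\nabla f(w)\|^2+\sigma_g^2+\sigma_l^2$. Lemma A.2 therefore applies with $P_i=I$ and $b^2=50\iota^2\|\nabla f(w)\|^2+b_0^2$, where

$$b_0^2=50\iota^2(\sigma_g^2+\sigma_l^2)+\frac{81\rho^2}{8\alpha^2}\Big(\frac45\Big)^{2E}.$$

As $100\iota^2\le1/8$,

$$\mathbb Ef(w^+)\le f(w)-\tfrac\gamma8\|\nabla f(w)\|^2+3L\gamma^2\sigma^2+2\gamma b_0^2.$$

Summing bounds the average squared gradient norm by $8\Delta/(\gamma T)+24L\gamma\sigma^2+16b_0^2$. Substituting (4) finishes the proof. □

### C.2 PROOF OF THEOREM 5

Let $\lambda=2L/3$, $a=\rho/4$ and $\psi(w)=\frac\lambda2(a-|w|)_+$. For $s\in\{-1,1\}$, define two clients by

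$$f_{1,s}'(w)=\lambda(w-a)+s\psi(w),\qquad f_{2,s}'(w)=\lambda(w+a)+s\psi(w).$$

These losses are L-smooth and (λ/2)-strongly convex, with minimizers a and −a. They have the form (5) with $R=3a/2$, so $2R<\rho$. The global minimizer lies in $[-a,a]$, so $\rho^*\le2a<\rho$.

For client 1, the sign of the derivative is the sign of $w-a$ for both values of s. The perturbed point exceeds 5a if $w>a$ and lies below −3a if $w<a$. If $w=a$, it belongs to $\{-3a,a,5a\}$. In every case ψ vanishes there. Client 2 is symmetric. No answer to a local SAM query depends on s, so the output has the same law on both problems.

The global derivative is $f_s'(w)=\lambda w+s\psi(w)$. For every w,

$$\frac12\sum_{s=\pm1}f_s'(w)^2=\lambda^2\Big(w^2+\frac{(a-|w|)_+^2}{4}\Big)\ge\frac{\lambda^2a^2}{5}=\frac{L^2\rho^2}{180}.$$

Taking expectations over the output proves the bound for at least one value of s. □
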